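\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\YCal}{\mathcal{Y}}
\newcommand{\ACal}{\mathcal{A}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\ICal}{\mathcal{I}}
\newcommand{\QCal}{\mathcal{Q}}
\newcommand{\Reg}{\textnormal{Reg}}
\newcommand{\Hold}{\textnormal{\textsc{Hold}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\bf\LARGE The Price of No-Regret Learning in Strongly\\[.2cm] Monotone Games with an Unknown Rival}

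\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study bandit learning in smooth and strongly monotone two-player games when a player chooses only her own algorithm, and knows only that her rival has small regret. Ba, Lin, Zhang and Zhou showed that optimal regret and optimal convergence to the Nash equilibrium can be had together if all players adopt one algorithm. We show that against an unknown rival the two goals exclude each other. First, we construct one strongly concave common-payoff game and one bandit algorithm with regret $\tilde O(\sqrt T)$ against which \textit{every} no-regret algorithm fails to converge with positive probability, even in time average and even if it knows the game. Second, we give a bandit algorithm, with no worst-case regret guarantee, that forces convergence against \textit{every} no-regret rival in every game of the class. In almost every game, and against every rival with regret $\tilde O(\sqrt T)$, the squared error of its last iterate decays at the optimal rate $\tilde O(T^{-1/2})$. Both qualifiers are needed. If the constant in the rival's regret bound is known, the two optimal guarantees can be restored, with any probability below one, at regular interior equilibria. In the exceptional games, no algorithm can guarantee an exponent better than $O(1/\log\kappa)$, where $\kappa$ is the condition number.
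\end{abstract}

\section{Introduction}
Players who learn in a repeated game are usually judged by two criteria. Each should have small regret whatever the others do, and together they should approach a Nash equilibrium. For smooth and strongly monotone games with bandit feedback, \citet{Ba} showed that the criteria are compatible at their best possible rates. Their \textit{doubly optimal} method has regret $\tilde O(\sqrt T)$, and the squared distance of play from equilibrium is $\tilde O(T^{-1/2})$ when everyone uses it.

The two guarantees are of different kinds. A player secures the first by her own choice, but the second needs everybody's agreement. Competing firms may all have good reason to run optimal no-regret algorithms, and no reason to run the same one. This leads to the question studied here: \textit{Can a player's own choice of algorithm guarantee convergence to Nash equilibrium, whichever optimal no-regret algorithm her rival uses?}

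\citet{Ba} also raised the possibility that insisting on no regret makes equilibrium harder to reach, and their theorem rules this out in self-play. We find the opposite against an unknown rival. There, the no-regret requirement makes the difference between the optimal rate and no convergence at all.

The cause is negative regret. A rival who follows a moving player does better than any fixed action. It thereby earns credit, which it can later spend on misleading her. Since she must move in order to learn, her own learning pays for the interference.

\subsection{Related Work}
Convergence rates in strongly monotone games with bandit feedback were obtained by \citet{Bravo}, and improved to $\tilde O(T^{-1/2})$ by \citet{Ba} and, under additional smoothness, by \citet{Drus}. Later work treats merely monotone games~\citep{Cai,Dong}. These results prescribe the algorithm of every player. \citet{Hsieh} let the players use different algorithms from one family. Convergence for arbitrary no-regret algorithms is known under additional structure, such as social concavity~\citep{EvenDar}.

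It is well known that \textit{some} pairs of no-regret algorithms do not reach Nash equilibrium. Two players can follow a common schedule that realizes a coarse correlated equilibrium, and revert to standard algorithms if it is violated; see \citet{Monnot}, \citet[Theorem~1]{Brown} and \citet{Piliouras}. We borrow this device of a schedule with a fallback. Those constructions, however, choose both algorithms. They leave open whether one well-designed player can break the correlation.

Play against an unknown no-regret learner has mainly been studied for Stackelberg equilibria of finite games~\citep{Deng}. The work closest to our positive result is \citet[Section~5]{Brown}, who simulate $Q$ best-response queries by holding actions for a total of $\exp(Q)$ rounds. We also use holds as queries; our task is to recover the optimal polynomial rate from only $O(\log T)$ of them. \citet{Zhang} show that the Stackelberg value cannot always be learned against a general no-regret opponent. Their obstruction is ignorance of the opponent's payoffs, whereas ours persists when the game is known. Choosing a time scale at random to defeat an adversary appears, for prediction, in \citet{Drucker}.

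\subsection{Our Contributions}
In Section~\ref{sec:neg} we show that no no-regret algorithm guarantees convergence against all optimal no-regret rivals (Theorem~\ref{thm:neg}). One game and one rival defeat them all. The players in this game have identical interests, and its unique equilibrium maximizes their common reward. To our knowledge, no earlier non-convergence result for strongly monotone games applies to every no-regret algorithm of one player.

In Section~\ref{sec:pos} we show that the no-regret requirement is the only obstruction. A single bandit learner can force convergence against every no-regret rival. In almost every game she can do so at the self-play rate $\tilde O(T^{-1/2})$ if the rival's regret is $\tilde O(\sqrt T)$ (Theorem~\ref{thm:pos}). We then recover double optimality when the rival's regret bound is known (Theorem~\ref{thm:guard}), and show that the optimal rate does not extend to every game (Theorem~\ref{thm:irregular}).

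These results concern the dependence on $T$. The constants are very large, and the algorithms are not proposed for practical use. All proofs are in the appendix.

\section{No-Regret Learning against an Unknown Rival}\label{sec:neg}
We fix the model, describe the game and the rival, and then state the impossibility theorem.

\subsection{Basic Definitions and Notation}
The \textit{learner} chooses $x\in\XCal\subset\br^n$ and the \textit{rival} chooses $y\in\YCal$. Both sets are convex, compact and finite-dimensional, and $\|\cdot\|$ is the Euclidean norm.

\begin{definition}
A game with continuous rewards $u_1,u_2$ is smooth and strongly monotone if $v=(v_1,v_2)=(\nabla_xu_1,\nabla_yu_2)$ is $\ell$-Lipschitz and, for some $\beta>0$,
\[
\langle v(z)-v(z'),z-z'\rangle\le-\beta\|z-z'\|^2\quad\text{for all }z,z'\in\XCal\times\YCal .
\]
We write $\kappa=\ell/\beta$, and $z^\star=(x^\star,y^\star)$ for the unique Nash equilibrium.
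\end{definition}
The weighted definition of \citet{Ba} reduces to this one by rescaling the rewards.

In round $t$ the players choose $x^t$ and $y^t$ simultaneously. Player $i$ observes $\hat u_i^t$, whose mean given the past and both actions is $u_i(x^t,y^t)$. We assume $|u_i|,|\hat u_i^t|\le L$ and $\|v_i\|\le G$. Exact feedback is a special case. A \textit{rival strategy} may depend on the game and on all past actions and rewards, but it does not see the learner's private coins. The learner's regret is
\[
\Reg_1(t)=\max_{x\in\XCal}\sum_{\tau\le t}\big(u_1(x,y^\tau)-u_1(x^\tau,y^\tau)\big),
\]
and $\Reg_2$ is defined symmetrically.

\begin{definition}\label{def:nr}
An algorithm is no-regret if its regret satisfies $\limsup_t\Reg(t)/t\le0$ almost surely against every sequence of reward functions fixed in advance.
\end{definition}
This is Hannan consistency~\citep{Hannan} against oblivious sequences. Theorem~\ref{thm:neg} uses it only for sequences of the form $u_1(\cdot,y^t)$.

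\subsection{A Routing Game}
\begin{example}\label{ex:game}
Each player splits a unit of flow over five routes, so $\XCal=\YCal$ is the probability simplex in $\br^5$. Indices are taken modulo $5$. For $d=1,\dots,4$, the learner's route $j+d$ and the rival's route $j$ share a junction of capacity one, and overloading it is costly. With $K=10^4$, let
\[
\Psi(x,y)=\sum_{d=1}^4K^d\sum_{j=0}^4(x_{j+d}+y_j-1)_+^2,\qquad
u_1=u_2=-\Psi(x,y)-\tfrac12\|x\|^2-\tfrac12\|y\|^2 .
\]
The common reward is $1$-strongly concave and has a Lipschitz gradient, so the game is smooth and strongly monotone with $\beta=1$. At the equilibrium both players split their flow evenly, and $\Psi$ vanishes nearby.
\end{example}

Divide time into the phases $P_0=\{1\}$ and $P_k=\{t:K^{k-1}<t\le K^k\}$. The \textit{cycle} is the sequence that plays the vertex $e_k$ throughout $P_k$. Its geometrically growing runs resemble those in the example of \citet{Shapley}.

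The costs are asymmetric. The learner's route $k$ is cheap against the rival's earlier routes, so her benchmark is good and she must follow the cycle. Once she does, every fixed action of the rival collides expensively with one of her last three routes. The rival's benchmark is therefore poor.

\begin{lemma}\label{lem:cycle}
In Example~\ref{ex:game}, suppose that $(y^t)$ equals the cycle outside a set of rounds of density zero. Let $(x^t)$ be any sequence with $\limsup_t\Reg_1(t)/t<1$. Then, for all large $t$,
\begin{equation}\label{eq:fail}
\Reg_2(t)\le-40t,\qquad
\Big\|\frac1t\sum_{\tau\le t}x^\tau-x^\star\Big\|\ge\frac16,\qquad
\Big\|\frac1t\sum_{\tau\le t}y^\tau-y^\star\Big\|\ge\frac16 .
\end{equation}
\end{lemma}

\subsection{Algorithm and Impossibility Theorem}
Algorithm~\ref{alg:rival} turns the cycle into a bandit algorithm with a worst-case guarantee. An adversary here is any non-anticipating rule that chooses $G$-Lipschitz reward functions, with rewards and feedback bounded by $L$.

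\begin{algorithm}[!t]
\caption{The Rival}\label{alg:rival}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a bandit algorithm $\ACal$, a finite $(1/G)$-net $\QCal$ of $\YCal$, and a grace period $t_0$, which may be drawn at random.
\FOR{$t=1,2,\ldots$}
\STATE with probability $t^{-1/4}$ sample $y^t$ uniformly from $\QCal$; otherwise follow the cycle.
\STATE set $\widehat{\Reg}(t)\leftarrow\max_{q\in\QCal}\sum_{\tau\le t}\big(|\QCal|\tau^{1/4}\one\{q\text{ was sampled in round }\tau\}-1\big)\hat u_2^\tau$.
\STATE if $t\ge t_0$ and $\widehat{\Reg}(t)>-2t$, switch permanently to a fresh copy of $\ACal$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:neg}
Let $\ACal$ be any bandit algorithm, and let $\EE[t_0]<\infty$.
\begin{enumerate}
\item Against every adversary and at all times, the regret of Algorithm~\ref{alg:rival} is at most $Z$ plus the regret of its copy of $\ACal$. Here $Z$ does not depend on time, and $\EE[Z]\le C(1+\EE[t_0])$ for a constant $C$ that depends only on $L$ and $|\QCal|$.
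\item In Example~\ref{ex:game}, let the rival use Algorithm~\ref{alg:rival}. Let the learner use any no-regret algorithm, possibly one that knows the game and observes the rival's past actions. If $t_0$ has unbounded support, then with positive probability Eq.~\eqref{eq:fail} holds for all large $t$. For each such learner and each $\delta>0$, a sufficiently large constant $t_0$ makes this probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
The rival can have optimal regret. Taking $\ACal$ from \citet{Hazan} or \citet{Ba}, restarted on doubling horizons, gives expected regret $\tilde O(\sqrt T)$. Under exact feedback, the high-probability algorithm of \citet{Bubeck} gives $\tilde O(\sqrt T)$ almost surely as well. Whenever Eq.~\eqref{eq:fail} holds, the rival beats every fixed action by a linear margin, so its regret gives it no reason to change.
\end{remark}

\begin{remark}
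The proof of the regret bound in Lemma~\ref{lem:cycle} uses only that $-u_i-\Psi$ takes values in $[0,1]$. The bound therefore survives perturbations of the game. The proof also works with expectations throughout: if the learner's \textit{expected} regret against the cycle is $o(t)$, in the sense of \citet{Ba}, then the cycle's expected regret is eventually below $-40t$. Definition~\ref{def:nr} is needed only to keep Algorithm~\ref{alg:rival} from switching.
\end{remark}

\begin{remark}
Some ill-conditioning is necessary. Smoothness gives
\[
\Reg_1(t)+\Reg_2(t)\ge\sum_{\tau\le t}\Big(\langle v(z^\tau),z^\star-z^\tau\rangle-\tfrac\ell2\|z^\tau-z^\star\|^2\Big)\ge\big(\beta-\tfrac\ell2\big)\sum_{\tau\le t}\|z^\tau-z^\star\|^2,
\]
where $z^\tau=(x^\tau,y^\tau)$. If $\kappa<2$, any play with sublinear regrets thus converges on average.
\end{remark}
Lemma~\ref{lem:cycle} and Theorem~\ref{thm:neg} are proved in Appendices~\ref{app:cycle} and~\ref{app:neg}.

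\section{Equilibrium Learning against an Unknown Rival}\label{sec:pos}
We now drop the learner's regret constraint. The algorithm has three components: a reduced fixed-point problem, an estimator for it, and a randomized schedule. Working in the affine hull of $\XCal$, we assume that $\XCal$ contains a ball with center $p$ and radius $r$. The learner knows $\XCal,\beta,\ell$ and $G$, and observes only her own rewards. Throughout,
\[
\rho(t)=\sqrt t\,\log^c(et)\quad\text{for a fixed }c\ge1,
\]
and $C$ denotes constants that depend only on $\XCal,p,r,\beta,\ell,L,G$ and $c$.

\subsection{The Reduced Problem}
Let $b(x)$ be the rival's best response to $x$, and let $\Pi$ be the projection onto $\XCal$. With $\gamma=\beta/\ell^2$, define
\[
F(x)=v_1(x,b(x)),\qquad H(w)=\Pi w+\gamma F(\Pi w)\quad(w\in\br^n).
\]
The equation $H(w)=w$ is the normal-map form of the equilibrium condition~\citep{Robinson}.

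\begin{lemma}\label{lem:reduced}
The map $H$ is $(1-\mu)$-Lipschitz, where $\mu=1/(2\kappa^2)$, and its fixed point $w^\star$ satisfies $\Pi w^\star=x^\star$. Moreover, for every sequence of play, every $a\in\XCal$ and every $t$,
\begin{equation}\label{eq:budget}
\sum_{\tau\le t}\|y^\tau-b(a)\|^2\le\frac4\beta\Reg_2(t)+4\kappa^2\sum_{\tau\le t}\|x^\tau-a\|^2 .
\end{equation}
\end{lemma}
The last term bounds the credit that the rival can earn from the learner's movement.

\begin{definition}
The game is regular if $H$ is differentiable at $w^\star$.
\end{definition}

\begin{proposition}\label{prop:regular}
A game is regular if $z^\star$ is interior and $v$ is continuously differentiable near $z^\star$. For an arbitrary smooth and strongly monotone game, adding $\langle\zeta,x\rangle$ to $u_1$ yields a regular game for Lebesgue-almost every $\zeta\in\br^n$.
\end{proposition}
This is what we mean by ``almost every game''. Example~\ref{ex:game} is regular.

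\subsection{The Holding Estimator}
Suppose that $T$ rounds have been played, and let $T'\ge2T$ be a positive even integer. The procedure $\Hold(w,T')$ occupies the rounds $T<t\le T'$. In each it draws $\xi^t$ uniformly from the unit sphere and uses the one-point estimator of \citet{Flaxman}:
\[
\tilde x^t=(1-t^{-1/4})\Pi w+t^{-1/4}p,\qquad x^t=\tilde x^t+rt^{-1/4}\xi^t,\qquad \hat v^t=\frac{n}{r}t^{1/4}\hat u_1^t\xi^t .
\]
It returns $\hat H=\Pi w+\gamma\hat F$. Here $\hat F$ is the average of $\hat v^t$ over $T'/2<t\le T'$, projected onto the ball of radius $G$ about the origin.

Let $\bar v^t$ be the mean of $\hat v^t$ given the past and $y^t$. By the divergence theorem, $\bar v^t$ is the average of $v_1(\cdot,y^t)$ over the ball of radius $rt^{-1/4}$ about $\tilde x^t$. Put $M^t=\sum_{\tau\le t}(\hat v^\tau-\bar v^\tau)$ and
\[
N(T)=\max_{t\le T}\Big(\Reg_2(t)_++\frac{\|M^t\|^2}{t}+\sqrt t\Big),\qquad
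\ECal_\Gamma(T)=\{N(t)\le\Gamma\rho(t)\text{ for all }t\le T\}.
\]
Every round will belong to a hold. We write $w^t$ for the point held in round $t$, and $W(T)=\sum_{t\le T}\|w^t-w^\star\|^2$.

\subsection{Random Holding Times}
An informal calculation shows the difficulty. Suppose that hold $k$ has error $\delta_k$ and ends at time $T_k$. Leaving it gives the rival credit of order $T_k\delta_k^2$ with which to distort the next hold. Even with an exact Jacobian, a Newton step then guarantees only
\[
\delta_{k+2}^2\le C\,T_k\delta_k^2/T_{k+1}.
\]
For geometric $T_k$ and $\delta_k^2=T_k^{-1/2}$, the two sides agree except for the factor $C$, which compounds from hold to hold. We remove this loss by concealing when each hold ends. The rival must then spread its credit over $D$ disjoint windows, of which only one is used.

\begin{lemma}\label{lem:hold}
Consider a hold at $w$ that starts after round $T$, and let $V=W(T)+T\|w-w^\star\|^2$.
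\begin{enumerate}
\item On every sample path, $T'\|\hat H-H(w)\|^2\le CN(T')+48V$.
\item Suppose that $T'$ is drawn privately and uniformly from $\{2S,4S,\ldots,2^DS\}$, where the positive integer $S\ge T$ is determined by the past. Then, conditionally on the past,
\[
\EE\Big[\one_{\ECal_\Gamma(T')}\,T'\|\hat H-H(w)\|^2\Big]\le C\Gamma\rho(2^DS)+\frac{48V}{D}.
\]
\end{enumerate}
\end{lemma}

\subsection{Algorithm and Last-Iterate Convergence Rate}
Algorithm~\ref{alg:main} runs in stages. Each stage locates $w^\star$ roughly, estimates the Jacobian there, and then takes Newton steps for as long as the residual passes a test. The end times have the form $T_0\omega_{k-1}\omega_k$. This form makes the squared error of hold $k$ of order $1/\omega_{k-1}$, and the credit it creates of order $T_0\omega_k$, whichever lengths are drawn.

\begin{algorithm}[!t]
\caption{Random-Hold Newton Bandit Learning}\label{alg:main}
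\begin{algorithmic}[1]
\STATE \textbf{Input:} first stage $s_0\ge1$. Below, $T$ is the number of rounds played so far.
\STATE \textbf{Initialization:} $\bar w\leftarrow p$ and $D\leftarrow\lceil2^{14}\kappa^4\rceil$.
\FOR{$s=s_0,s_0+1,\ldots$}
\STATE repeat $s$ times: $\bar w\leftarrow\Hold(\bar w,2^s\max\{T,1\})$. \hfill\textsc{\# warm-up}
\STATE for $j=1,\ldots,n$: $\hat Je_j\leftarrow s\big(\Hold(\bar w+e_j/s,\,2^sT)-\bar w\big)$. \hfill\textsc{\# probes}
\STATE set $B\leftarrow(I-\hat J)^{-1}$ if it exists and has norm at most $4\kappa^2$; otherwise $B\leftarrow I$.
\STATE set $T_0\leftarrow T$, $\omega_0\leftarrow1$ and $w_1\leftarrow\bar w$.
\FOR{$k=1,2,\ldots$}
\STATE draw $i_k$ uniformly from $\{D+1,\ldots,2D\}$. \hfill\textsc{\# secret length}
\STATE set $\omega_k\leftarrow2^{i_k}\omega_{k-1}$, $T_k\leftarrow T_0\omega_{k-1}\omega_k$ and $\hat H_k\leftarrow\Hold(w_k,T_k)$.
\STATE if $\omega_{k-1}\|\hat H_k-w_k\|^2>k^{c+2}/s$, end stage $s$. \hfill\textsc{\# test}
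\STATE set $w_{k+1}\leftarrow w_k+B(\hat H_k-w_k)$. \hfill\textsc{\# Newton step}
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pos}
Let the learner use Algorithm~\ref{alg:main} in a smooth and strongly monotone game, against any rival strategy.
\begin{enumerate}
\item Almost surely, if $\limsup_t\Reg_2(t)/t\le0$, then $x^t\to x^\star$ and $\frac1t\sum_{\tau\le t}\|y^\tau-y^\star\|^2\to0$.
\item Suppose that the game is regular. Almost surely, if $\sup_t\Reg_2(t)/\rho(t)<\infty$, then for some finite $C_\star$,
\begin{equation}\label{eq:rate}
\|x^t-x^\star\|^2+\frac1t\sum_{\tau\le t}\|y^\tau-y^\star\|^2\le C_\star\frac{\log^{c+2}(et)}{\sqrt t}\qquad\text{for all }t\ge1 .
\end{equation}
\item Suppose that the game is regular, and fix $\Gamma_0,\delta>0$. There are $s_0$ and a deterministic $C_\star$, both independent of the rival, with the following property. The probability that $\Reg_2(t)\le\Gamma_0\rho(t)$ for all $t$ and Eq.~\eqref{eq:rate} fails is at most $\delta$.
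\end{enumerate}
\end{theorem}

\begin{remark}
The exponent in Eq.~\eqref{eq:rate} is optimal. It matches the single-agent lower bound of \citet{Shamir} for noisy feedback. Also, in a decoupled quadratic game, the rival can stay at squared distance $t^{-1/2}$ with regret $O(\sqrt t)$. The rival's term must be averaged, because deviations on a sparse set of rounds barely affect its regret. Our constants are exponential in $\kappa^4$ and $n$, and depend on the modulus of differentiability of $H$ at $w^\star$.
\end{remark}

\begin{remark}
Theorems~\ref{thm:neg} and~\ref{thm:pos} both apply to Example~\ref{ex:game}. Against one and the same rival, a learner who sees only her own rewards converges almost surely at the optimal rate, while every no-regret learner has a positive probability of never converging.
\end{remark}

\subsection{Double Optimality and the Role of Regularity}
If $\Gamma_0$ is known, the learner can protect herself without losing the rate. Let $\Lambda(t)=\sqrt t\log^{c+2}(et)$. The \textit{guarded algorithm} with patience $\Theta$ follows Algorithm~\ref{alg:main} until the first round in which
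\[
U(t):=\max_{x\in\XCal}\sum_{\tau\le t}\Big(\langle\hat v^\tau,x-\tilde x^\tau\rangle-\frac\beta2\|x-\tilde x^\tau\|^2\Big)>\Theta\Lambda(t).
\]
It then switches permanently to a fresh copy of a bandit algorithm $\ACal$.

\begin{theorem}\label{thm:guard}
The guarded algorithm has the following properties.
\begin{enumerate}
\item Against any sequence of $\ell$-smooth and $\beta$-strongly concave rewards with feedback bounded by $L$, its expected regret against any fixed action is at most $(\Theta+C)\Lambda(T)$ plus that of its copy of $\ACal$. It is no-regret if $\ACal$ is.
\item Suppose that the game is regular and $x^\star$ is interior to $\XCal$. For all $\Gamma_0,\delta>0$, part~3 of Theorem~\ref{thm:pos} holds for the guarded algorithm, with $s_0$, $\Theta$ and $C_\star$ independent of the rival.
\end{enumerate}
\end{theorem}

\begin{remark}
With an optimal $\ACal$, this is double optimality against every rival that obeys a known regret bound. The parameters depend on the game only through the quantities in $C$ and the modulus of differentiability. In particular, against a fixed rival whose regret is $O(\rho(t))$ with uniformly high probability, a no-regret learner can make the failure probability arbitrarily small. Theorem~\ref{thm:neg} says that she cannot always make it zero.
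\end{remark}

Our last result shows that regularity cannot be removed, even for a learner with no regret constraint.

\begin{theorem}\label{thm:irregular}
For each $\alpha\in(0,1)$ there is a family of smooth and strongly monotone games on $[-1,1]^2$, with a common $u_1$ and with $\kappa\le e^{O(1/\alpha)}$, that has the following property. For every learner strategy, even one that observes the rival's past actions, some game in the family and some rival strategy satisfy, almost surely for all large $t$,
\[
\Reg_2(t)\le O\big(\sqrt{t\log t}\big),\qquad\frac1t\sum_{\tau\le t}(x^\tau-x^\star)^2\ge t^{-\alpha}.
\]
The implied constants are absolute.
\end{theorem}
The results of this section are proved in Appendices~\ref{app:reduced}--\ref{app:irregular}.

\section{Concluding Remarks and Future Directions}
Strong monotonicity makes optimal regret and optimal convergence compatible when the players agree on an algorithm. Without that agreement, a player can still secure either one in almost every game. She cannot in general secure both sublinear regret and convergence unless she knows more about her rival, and the constant in its regret bound is enough at a regular interior equilibrium.

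Three questions remain. We do not know the smallest condition number at which the impossibility appears, or whether it appears in quadratic games. We have not shown that the exponential constants in Theorem~\ref{thm:pos} are necessary. Finally, two unknown rivals cannot be controlled in general, since they may be playing Example~\ref{ex:game} with each other; the best rate for several uncoupled learners facing one unknown rival is open.

\appendix

\section{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}
Replacing $(y^t)$ by the cycle changes both regrets and $\sum_{\tau\le t}y^\tau$ by $o(t)$. We may therefore assume that $(y^t)$ is the cycle and that $\Reg_1(t)\le t$ for large $t$, provided that we prove Eq.~\eqref{eq:fail} with some slack. Note that $\Psi$ is convex and $\Psi\le-u_i\le\Psi+1$. Let $t\in P_k$ with $k$ large.

\paragraph{The learner follows the cycle.} We have $\Psi(e_k,e_{k-h})=K^{h\bmod5}$ if $5\nmid h$, and $\Psi(e_k,e_{k-h})=0$ otherwise. Since $|P_{k-h}|\le K^{k-h}$,
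\[
\sum_{\tau\le t}\Psi(e_k,y^\tau)\le K^k\sum_{h\ge1,\ 5\nmid h}K^{(h\bmod5)-h}=\frac{4K^k}{1-K^{-5}}\le5K^k .
\]
Comparing the learner with the fixed action $e_k$ gives
\begin{equation}\label{eq:cost}
\sum_{\tau\le t}\Psi(x^\tau,y^\tau)\le\Reg_1(t)+5K^k+t\le7K^k .
\end{equation}
Let $\bar x^k$ be the learner's average action on $P_k$. Take $t=K^k$ and use $|P_k|\ge K^k/2$. By convexity,
\[
14\ge\Psi(\bar x^k,e_k)=\sum_{d=1}^4K^d(\bar x^k_{k+d})^2\ge\frac K4(1-\bar x^k_k)^2 .
\]
Hence $\bar x_k^k\ge0.9$ for all large $k$.

\paragraph{Every fixed action of the rival is poor.} Fix $y\in\YCal$, and choose $j$ with $y_j\ge0.2$. The pairs
\[
(h,d)=(1,2),\ (1,3),\ (1,4),\ (2,4),\ (3,4)
\]
all have $d>h$, and their sums cover every residue modulo $5$. Choose the pair with $j+d\equiv k-h$. The phase $P_{k-h}$ alone gives
\[
\sum_{\tau\le t}\Psi(x^\tau,y)\ge|P_{k-h}|\,\Psi(\bar x^{k-h},y)\ge\tfrac12K^{k-h}K^d(0.9+0.2-1)^2\ge50K^k .
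\]
Together with Eq.~\eqref{eq:cost}, this yields $\Reg_2(t)\le7K^k+t-50K^k\le-42t$.

\paragraph{The averages stay away from equilibrium.} For $\tau\in P_{k-1}\cup P_k$ we have $\Psi(x^\tau,y^\tau)\ge K^2(x^\tau_{k+2})^2$. There are $K^{k-2}$ earlier rounds. Thus Eq.~\eqref{eq:cost} gives
\[
\sum_{\tau\le t}(x^\tau_{k+2})^2\le8K^{k-2}\le8t/K .
\]
Coordinate $k+2$ of the learner's average is therefore below $0.03$. The same coordinate of the rival's average is at most $1/K$. At the equilibrium it equals $0.2$, and $0.17>1/6$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}
\paragraph{Part 1.} Let $u^\tau$ be the adversary's reward functions. Until the switch, the sum that Algorithm~\ref{alg:rival} forms for $q\in\QCal$ differs from $\sum_{\tau\le t}(u^\tau(q)-u^\tau(y^\tau))$ by a martingale with increments $O(\tau^{1/4})$. Stop these martingales at the switch. By Azuma's inequality, the probability that one of them exceeds $t$ in absolute value at time $t$ is at most $2|\QCal|e^{-\Omega(\sqrt t)}$. Let $\sigma$ be the last time at which this happens, or zero if it never does. Then $\EE[\sigma]\le C$.

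Since $\QCal$ is a $(1/G)$-net, every $t>\sigma$ up to the switch satisfies
\begin{equation}\label{eq:monitor}
\Reg(t)-2t\le\widehat{\Reg}(t)\le\Reg(t)+t .
\end{equation}
If $t>\max\{t_0,\sigma\}$ and no switch has occurred by the end of round $t$, it follows that $\Reg(t)\le0$. The regret at any time up to and including the switching round is thus at most $Z=2L(t_0+\sigma+1)$. Regret is subadditive over consecutive intervals, which proves part~1.

\paragraph{Part 2.} Consider the run in which the rival never switches. Its actions are drawn independently of the learner, and almost surely they differ from the cycle on a set of density zero. Conditioning on them and using Definition~\ref{def:nr}, we see that Lemma~\ref{lem:cycle} applies almost surely. By Eq.~\eqref{eq:monitor}, there is an almost surely finite $t_1$ with $\widehat{\Reg}(t)\le-39t$ for all $t\ge t_1$.

This run does not use $t_0$, so $t_0$ and $t_1$ are independent. On the event $\{t_0\ge t_1\}$ it coincides with the actual run. That event has positive probability if $t_0$ has unbounded support, and its probability tends to one as a constant $t_0$ grows. \hfill$\square$

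\section{Proofs of Lemma~\ref{lem:reduced} and Proposition~\ref{prop:regular}}\label{app:reduced}
Let $z=(x,b(x))$ and $z'=(x',b(x'))$. The rival's optimality conditions give $\langle v_2(z)-v_2(z'),b(x)-b(x')\rangle\ge0$. By strong monotonicity,
\[
\langle F(x)-F(x'),x-x'\rangle\le-\beta\|z-z'\|^2 .
\]
Since $\|F(x)-F(x')\|\le\ell\|z-z'\|$ and $\gamma=\beta/\ell^2$,
\[
\|x-x'+\gamma(F(x)-F(x'))\|^2\le\|x-x'\|^2-\kappa^{-2}\|z-z'\|^2\le(1-\mu)^2\|x-x'\|^2 .
\]
As $\Pi$ is nonexpansive, $H$ is $(1-\mu)$-Lipschitz. At the fixed point, $\gamma F(\Pi w^\star)=w^\star-\Pi w^\star$ is normal to $\XCal$ at $\Pi w^\star$. Hence $(\Pi w^\star,b(\Pi w^\star))$ is the equilibrium.

For Eq.~\eqref{eq:budget}, write $b=b(a)$. The function $u_2(a,\cdot)$ is $\beta$-strongly concave with maximizer $b$, and $v_2$ is $\ell$-Lipschitz. Therefore
\[
u_2(x,b)-u_2(x,y)\ge\frac\beta2\|y-b\|^2-\ell\|x-a\|\|y-b\|\ge\frac\beta4\|y-b\|^2-\frac{\ell^2}\beta\|x-a\|^2 .
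\]
Summing along the play proves the lemma.

The first claim of the proposition follows from the implicit function theorem applied to $v_2(x,b(x))=0$, since $\Pi$ is the identity near $w^\star=x^\star$. For the second, adding $\langle\zeta,x\rangle$ to $u_1$ replaces $H$ by $H+\gamma\zeta$. The new game is irregular only if $\gamma\zeta=w-H(w)$ for some $w$ at which $H$ is not differentiable. Such points $w$ form a null set by Rademacher's theorem, and a Lipschitz map from $\br^n$ to itself sends null sets to null sets. \hfill$\square$

\section{Proof of Lemma~\ref{lem:hold}}
Let $a=\Pi w$ and $q_t=\|y^t-b(a)\|^2$. The projection in the definition of $\hat F$ cannot increase its distance from $F(a)$. Decompose
\[
\hat v^t-F(a)=(\hat v^t-\bar v^t)+(\bar v^t-v_1(a,y^t))+(v_1(a,y^t)-F(a)),
\]
and average over $T'/2<t\le T'$. The first term averages to $2(M^{T'}-M^{T'/2})/T'$. The second has norm at most $Ct^{-1/4}$, and the third has norm at most $\ell\sqrt{q_t}$. Since $\gamma\ell=1/\kappa$, we obtain
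\begin{equation}\label{eq:window}
T'\|\hat H-H(w)\|^2\le CN(T')+\frac4{\kappa^2}\sum_{T'/2<t\le T'}q_t .
\end{equation}
During the hold, $\|x^\tau-a\|\le C\tau^{-1/4}$. Before it, $\|x^\tau-a\|\le C\tau^{-1/4}+\|w^\tau-w^\star\|+\|w-w^\star\|$. For every round $t$ of the hold, Eq.~\eqref{eq:budget} thus gives
\begin{equation}\label{eq:total}
\sum_{\tau\le t}q_\tau\le CN(t)+12\kappa^2V .
\end{equation}
These two inequalities prove part~1.

For part~2, the learner's actions during a hold do not depend on its end time. The hold can therefore be generated by running until time $2^DS$ and truncating at an independent $T'$. In the untruncated run, the windows $(2^{i-1}S,2^iS]$ are disjoint and the events $\ECal_\Gamma(2^iS)$ decrease with $i$. Apply Eq.~\eqref{eq:total} at the last time $2^iS$ whose event holds, if there is one. This gives
\[
\sum_{i=1}^D\one_{\ECal_\Gamma(2^iS)}\sum_{2^{i-1}S<t\le2^iS}q_t\le C\Gamma\rho(2^DS)+12\kappa^2V .
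\]
Each window is selected with probability $1/D$, so Eq.~\eqref{eq:window} yields part~2. \hfill$\square$

\section{Proof of Theorem~\ref{thm:pos}}\label{app:pos}
We begin with four facts.

First, the increments of $M^t$ have norm at most $Ct^{1/4}$. Azuma's inequality and a union bound show that
\begin{equation}\label{eq:azuma}
\PP\big(\|M^t\|^2\le\Gamma t^{3/2}\log(et)\text{ for all }t\big)\to1\quad\text{as }\Gamma\to\infty,
\end{equation}
uniformly over rivals and over $s_0$.

Second, a Newton step is taken only after a passed test. In stage $s$, therefore,
\begin{equation}\label{eq:path}
\sum_k\|w_{k+1}-w_k\|\le4\kappa^2s^{-1/2}\sum_{k\ge1}k^{c/2+1}2^{-(k-1)/2}\le Cs^{-1/2}.
\end{equation}
Every output of $\Hold$ is within $\gamma G$ of $\XCal$, so $\|w^t-w^\star\|\le C$ for all $t$.

Third, Lemma~\ref{lem:hold} now shows that each warm-up or probe of stage $s$ satisfies
\begin{equation}\label{eq:warm}
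\|\hat H-H(w)\|^2\le CN(T')/T'+C2^{-s},\qquad T'\ge2^s .
\end{equation}

Fourth, Lemma~\ref{lem:reduced} gives
\begin{equation}\label{eq:residual}
\mu\|w-w^\star\|\le\|H(w)-w\|\le2\|w-w^\star\| .
\end{equation}

\paragraph{Step 1: convergence.} Under the hypothesis of part~1, $N(t)=o(t)$ almost surely. Suppose that there are infinitely many stages. By Eq.~\eqref{eq:warm}, the successive values of $\bar w$ follow a contraction with errors tending to zero, so they converge to $w^\star$. By Eq.~\eqref{eq:path}, $w^t\to w^\star$.

Suppose instead that some stage never ends. Then $w_k$ converges by Eq.~\eqref{eq:path}, and $\hat H_k-w_k\to0$. Let $\lambda=\lim_k\|w_k-w^\star\|^2$, so that $W(t)/t\to\lambda$. Since $T_{k-1}/T_k\le2^{-D}$, Lemma~\ref{lem:hold} and Eq.~\eqref{eq:residual} give $\mu^2\lambda\le96\cdot2^{-D}\lambda$. By the choice of $D$, $\lambda=0$.

Part~1 now follows from
\begin{equation}\label{eq:transfer}
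\begin{aligned}
\|x^t-x^\star\|&\le\|w^t-w^\star\|+Ct^{-1/4},\\
\sum_{\tau\le t}\|y^\tau-y^\star\|^2&\le\frac4\beta\Reg_2(t)+4\kappa^2\sum_{\tau\le t}\|x^\tau-x^\star\|^2,
\end{aligned}
\end{equation}
where the second inequality is Eq.~\eqref{eq:budget} with $a=x^\star$.

\paragraph{Step 2: normalization.} Fix $\Gamma\ge1$, and let $\ECal_\Gamma=\bigcap_T\ECal_\Gamma(T)$. Within stage $s$ define
\[
X_0=\frac{W(T_0)}{T_0},\qquad X_k=\omega_{k-1}\|w_k-w^\star\|^2,\qquad Z_k=\omega_k\|\hat H_k-H(w_k)\|^2,
\]
and $Y_k=X_k+\sum_{j=0}^{k-1}2^{-(k-1-j)}X_j$. The coefficients in $Y_k$ sum to at most $3$.

We have $W(T_{k-1})\le T_0\sum_{j<k}\omega_jX_j$ and $T_{k-1}\le T_0\omega_{k-1}^2$. For hold $k$, the quantity $V$ in Lemma~\ref{lem:hold} therefore satisfies
\begin{equation}\label{eq:V}
V\le T_0\omega_{k-1}Y_k,\qquad\text{while}\qquad T_k\|\hat H_k-H(w_k)\|^2=T_0\omega_{k-1}Z_k .
\end{equation}
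Part~2 of that lemma applies with $S=2^DT_0\omega_{k-1}^2$. Since $\omega_{k-1}\le4^{D(k-1)}$ and $T_0\ge2^s$,
\begin{equation}\label{eq:forcing}
\frac{\rho(2^DS)}{T_0\omega_{k-1}}\le Ck^c\,\frac{\log^c(eT_0)}{\sqrt{T_0}}\le Ck^c2^{-s/4}.
\end{equation}

\paragraph{Step 3: an endless stage has the claimed rate.} Suppose that $\ECal_\Gamma$ holds and stage $s$ never ends. Part~1 of Lemma~\ref{lem:hold}, with Eqs.~\eqref{eq:V} and~\eqref{eq:forcing}, gives $Z_k\le C\Gamma k^c+48Y_k$. Test $k$ is passed, so Eq.~\eqref{eq:residual} gives
\[
\mu^2X_k\le2k^{c+2}+2^{-D}Z_k\le C\Gamma k^{c+2}+144\cdot2^{-D}\max_{j\le k}X_j .
\]
Since $144\cdot2^{-D}\le\mu^2/2$ and $X_0\le C$, we obtain $X_k\le C\Gamma k^{c+2}$. A round $t$ of hold $k$ satisfies $\omega_{k-1}\ge2^{-D}\sqrt{t/T_0}$ and $k\le1+\log_2t$. Hence
\begin{equation}\label{eq:wrate}
\|w^t-w^\star\|^2\le C\Gamma\sqrt{T_0}\,\frac{\log^{c+2}(et)}{\sqrt t}.
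\end{equation}
By boundedness this also holds for $t\le T_0$. Eq.~\eqref{eq:transfer} then gives Eq.~\eqref{eq:rate} with $C_\star=C\Gamma\sqrt{T_0}$.

\paragraph{Step 4: a late stage rarely ends.} Let the game be regular, and let $J$ be the Jacobian of $H$ at $w^\star$. We claim that there is $s_\Gamma$, independent of the rival and of $s_0$, such that
\begin{equation}\label{eq:survive}
\PP\big(\ECal_\Gamma\text{ holds, and stage }s\text{ starts and ends}\big)\le C\Gamma/s\qquad\text{for all }s\ge s_\Gamma .
\end{equation}

On $\ECal_\Gamma(T_0)$, the squared errors in Eq.~\eqref{eq:warm} are at most $C\Gamma2^{-s/4}$. After the warm-up, and for large $s$,
\[
\|\bar w-w^\star\|\le C(1-\mu)^s+C\sqrt\Gamma\,2^{-s/8}\le s^{-2}.
\]
Differentiability gives $\hat J=J+o(1)$ as $s\to\infty$, uniformly on this event. Since $\|(I-J)^{-1}\|\le2\kappa^2$, we have $B=(I-\hat J)^{-1}$ for large $s$. The last probe occupies all but a fraction $2^{-s}$ of the first $T_0$ rounds, so $X_0,X_1\le Cs^{-2}$. Moreover,
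\[
w+B(H(w)-w)-w^\star=B(J-\hat J)(w-w^\star)+o(\|w-w^\star\|).
\]
By Eq.~\eqref{eq:path}, every $w_k$ is within $Cs^{-1/2}$ of $w^\star$. For large $s$, the last display at $w=w_k$ thus has norm at most $2^{-D-2}\|w_k-w^\star\|$. As $\omega_k\le4^D\omega_{k-1}$ and $\|B\|\le4\kappa^2$, each Newton step satisfies
\begin{equation}\label{eq:newton}
X_{k+1}\le\tfrac18X_k+32\kappa^4Z_k .
\end{equation}

Let $A_k$ be the event that hold $k$ of stage $s$ starts and $\ECal_\Gamma(T_{k-1})$ holds, and put $A_0=A_1$. Let $A_k'=A_k\cap\ECal_\Gamma(T_k)$, so that $A_{k+1}\subseteq A_k'\subseteq A_k$. Set $m_k=\max_{0\le j\le k}\EE[\one_{A_j}X_j]$. Then $\EE[\one_{A_k}Y_k]\le3m_k$. Part~2 of Lemma~\ref{lem:hold}, with Eqs.~\eqref{eq:V} and~\eqref{eq:forcing}, gives
\[
\EE[\one_{A_k'}Z_k]\le C\Gamma k^c2^{-s/4}+\frac{144}Dm_k .
\]
Since $\frac18+32\cdot144\,\kappa^4/D\le\frac12$, Eq.~\eqref{eq:newton} implies
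\[
\EE[\one_{A_{k+1}}X_{k+1}]\le\tfrac12m_k+C\Gamma k^c2^{-s/4}.
\]
By induction, $m_k$ and $\EE[\one_{A_k'}Z_k]$ are both at most $C\Gamma k^cs^{-2}$.

By Eq.~\eqref{eq:residual}, the statistic in test $k$ is at most $8X_k+2Z_k$. Its threshold is $k^{c+2}/s$. By Markov's inequality, the probability that $A_k'$ holds and test $k$ fails is at most $C\Gamma/(sk^2)$. Summing over $k$ proves Eq.~\eqref{eq:survive}.

\paragraph{Step 5: conclusion.} Letting $s\to\infty$ in Eq.~\eqref{eq:survive} shows that, almost surely on $\ECal_\Gamma$, some stage never ends. Under the hypothesis of part~2, Eq.~\eqref{eq:azuma} shows that almost surely $\ECal_\Gamma$ holds for some integer $\Gamma$. Step~3 then proves part~2.

For part~3, use Eq.~\eqref{eq:azuma} to choose $\Gamma$ such that
\[
\PP\big(\Reg_2(t)\le\Gamma_0\rho(t)\text{ for all }t,\text{ and }\ECal_\Gamma\text{ fails}\big)\le\delta/2 .
\]
Then choose $s_0\ge s_\Gamma$ with $C\Gamma/s_0\le\delta/2$. The first stage has the deterministic value $T_0=2^{s_0(s_0+n)}$, so Step~3 gives a deterministic $C_\star$. \hfill$\square$

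\section{Proof of Theorem~\ref{thm:guard}}
\paragraph{Part 1.} Let $u^t$ be the reward function, and let $\bar v^t$ be the average of $\nabla u^t$ over the ball of radius $rt^{-1/4}$ about $\tilde x^t$. Average the inequality
\[
u^t(x)\le u^t(x')+\langle\nabla u^t(x'),x-x'\rangle-\tfrac\beta2\|x-x'\|^2
\]
over $x'$ in that ball. Concavity and smoothness give
\[
u^t(x)-u^t(x^t)\le\langle\bar v^t,x-\tilde x^t\rangle-\tfrac\beta2\|x-\tilde x^t\|^2-\langle\nabla u^t(\tilde x^t),x^t-\tilde x^t\rangle+\tfrac32\ell r^2t^{-1/2}.
\]
Up to the switch, the regret against $x$ is therefore at most $U(t)+C\sqrt t$ plus a martingale. That martingale is affine in $x$ and has increments $O(t^{1/4})$. Up to and including the switching round, $U(t)\le\Theta\Lambda(t)+Ct^{1/4}$. Optional stopping gives the bound in expectation. By Azuma's inequality the martingale is almost surely $o(t)$, uniformly in $x$, which gives the no-regret claim.

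\paragraph{Part 2.} Apply part~3 of Theorem~\ref{thm:pos} with $\delta/2$, and consider the unguarded run. It suffices to bound $U(t)$ on the event, used in that proof, that $\ECal_\Gamma$ holds and the first stage never ends. Let $C'$ denote constants independent of $t$ and of the rival.

On this event, $\|M^t\|^2\le C't\Lambda(t)$, and Eq.~\eqref{eq:wrate} gives
\begin{equation}\label{eq:centers}
\|\tilde x^t-x^\star\|^2\le C'\Lambda(t)/t .
\end{equation}
Since $x^\star$ is interior, $v_1(z^\star)=0$. Eq.~\eqref{eq:rate} therefore gives $\sum_{\tau\le t}\|\bar v^\tau\|^2\le C'\Lambda(t)$. We use the inequalities
\[
\langle\bar v^\tau,x-\tilde x^\tau\rangle\le\frac{\|\bar v^\tau\|^2}\beta+\frac\beta4\|x-\tilde x^\tau\|^2,\qquad
\|x-\tilde x^\tau\|^2\ge\frac12\|x-x^\star\|^2-\|\tilde x^\tau-x^\star\|^2 .
\]
They yield
\[
U(t)\le C'\Lambda(t)+\max_x\Big(\langle M^t,x-x^\star\rangle-\frac{\beta t}8\|x-x^\star\|^2\Big)+\sum_{\tau\le t}\langle\hat v^\tau-\bar v^\tau,x^\star-\tilde x^\tau\rangle .
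\]
The maximum is at most $2\|M^t\|^2/(\beta t)\le C'\Lambda(t)$. Stop the last sum just before Eq.~\eqref{eq:centers} first fails. The result is a martingale with increments at most $C'\log^{c/2+1}(e\tau)$. By Azuma's inequality, with probability at least $1-\delta/2$ it stays below $C'\Lambda(t)$ for all $t$. For a sufficiently large $\Theta$, the guard then never triggers. \hfill$\square$

\section{Proof of Theorem~\ref{thm:irregular}}\label{app:irregular}
\paragraph{The games.} Let $Q=\lceil512^{3/\alpha}\rceil$ and $\epsilon=1/(5\sqrt Q)$. For signs $\sigma=(\sigma_1,\sigma_2,\ldots)$, set
\[
\theta_0=0,\qquad\theta_{j+1}=\theta_j+\tfrac12\sigma_{j+1}8^{-j},\qquad\ICal_j=[\theta_j-8^{-j},\theta_j+8^{-j}].
\]
The intervals are nested and shrink to a point $\theta$. Define $g(\theta)=0$ and $g(\theta_j\pm8^{-j})=\pm8^{-j}$, and interpolate linearly on both components of each $\ICal_j\setminus\ICal_{j+1}$. Every slope is $7/11$ or $7/3$. Outside $\ICal_j$, the function $g$ depends only on $\sigma_1,\ldots,\sigma_j$. With $f'=g$, let
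\[
u_1=-\tfrac12(x-y)^2,\qquad u_2=-\tfrac12(x-y)^2-\epsilon f(y),
\]
and let the feedback be exact. We may take $\ell=3$ and $\beta=\epsilon/6$, so $\kappa=90\sqrt Q$. The equilibrium is $(\theta,\theta)$.

The best response $b(x)$ solves $y+\epsilon g(y)=x$. Define
\[
b_j(x)=\begin{cases}x&\text{if }|x-\theta_j|\le2\cdot8^{-j},\\ b(x)&\text{otherwise.}\end{cases}
\]
In the second case $b(x)\notin\ICal_j$, so $b_j$ depends only on the first $j$ signs. In the first case $|g(x)|\le7\cdot8^{-j}$. By $1$-strong concavity, playing $x$ instead of $b(x)$ then loses at most
\begin{equation}\label{eq:lie}
\tfrac12\epsilon^2g(x)^2\le64^{-j}/Q .
\end{equation}

\paragraph{The rival.} Write the learner's strategy in behavioral form. Let $m^t$ be the mean of $x^t$ given the past actions, and let $\bar m^t=\frac1t\sum_{\tau\le t}m^\tau$. The rival plays $y^1=0$. Put $t_k=Q^k$ and $j_{-1}=0$. At time $t_k$, let $j_k$ be the least $j>j_{k-1}$ with
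\begin{equation}\label{eq:separate}
|\bar m^{t_k}-\theta_j|\ge4\cdot8^{-j}.
\end{equation}
For $t_k<t\le t_{k+1}$, the rival plays $y^t=b_{j_k}(m^t)$. If no such $j$ exists, it plays $b(m^t)$ from then on; this will have probability zero.

\paragraph{Its regret.} Replacing each $x^\tau$ by $m^\tau$ changes the regret against $y$ by $\sum_{\tau\le t}(x^\tau-m^\tau)(y-y^\tau)$. By Azuma's inequality this is almost surely $O(\sqrt{t\log t})$, uniformly in $y$. It remains to bound the regret against the sequence $(m^\tau)$.

Let $\phi(x)=\min_y(-u_2(x,y))$. Its derivative $\epsilon g(b(x))$ is $3\epsilon$-Lipschitz. Let $V(t)=\sum_{\tau\le t}(m^\tau-\bar m^t)^2$, and let $E(t)$ be the rival's total loss relative to best responses. The best fixed action has total cost $t\phi(\bar m^t)+\frac12V(t)$. The rival's total cost is
\[
\sum_{\tau\le t}\phi(m^\tau)+E(t)\le t\phi(\bar m^t)+\tfrac32\epsilon V(t)+E(t).
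\]
Its regret is therefore at most $E(t)-V(t)/4$.

Fix $t\in(t_k,t_{k+1}]$ and write $j=j_k$. Suppose that $\nu$ rounds in $(t_k,t]$ have $|m^\tau-\theta_j|\le2\cdot8^{-j}$. By Eq.~\eqref{eq:separate}, if $\nu>0$, their mean is at distance at least $2\cdot8^{-j}$ from $\bar m^{t_k}$. The decomposition of variance and Eq.~\eqref{eq:lie} give
\[
V(t)-V(t_k)\ge\frac{t_k\nu}{t_k+\nu}\,4\cdot64^{-j}\ge\frac{4\nu\,64^{-j}}Q\ge4\big(E(t)-E(t_k)\big).
\]
Summing over the epochs bounds the regret by the absolute constant $E(1)$.

\paragraph{The learner's error.} Draw the signs independently and uniformly. The play up to time $t_k$ uses only the first $j_{k-1}$ signs, so the remaining ones are conditionally uniform. Given $\theta_{j-1}$, the two possible values of $\theta_j$ are $8\cdot8^{-j}$ apart, and at least one satisfies Eq.~\eqref{eq:separate}. Hence $j_k-j_{k-1}$ is conditionally dominated by a geometric variable with mean $2$. Almost surely, $j_k\le3k$ for all large $k$, and then
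\[
|\bar m^{t_k}-\theta|\ge3\cdot8^{-3k}\ge3t_k^{-\alpha/3}.
\]
The average of $x^1,\ldots,x^t$ differs from $\bar m^t$ by $O(\sqrt{\log t/t})$ almost surely. Thus $\sum_{\tau\le t_k}(x^\tau-\theta)^2\ge t_k^{1-2\alpha/3}$ for large $k$. For large $t\in[t_k,t_{k+1}]$, it follows that
\[
\frac1t\sum_{\tau\le t}(x^\tau-\theta)^2\ge Q^{-1}t^{-2\alpha/3}\ge t^{-\alpha}.
\]
By Fubini's theorem, both conclusions hold almost surely for some fixed $\sigma$. \hfill$\square$

\end{document}
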